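# When Do All Expected Opinions Side with Their Community in a Stochastic Block Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gossip model over a stochastic block model with two equal communities. An agent has on average $a\log n$ neighbors in its own community and $b\log n$ in the other, where $a>b>0$. Initial opinions are Gaussian and have the wrong sign with probability $n^{-c+o(1)}$, and stubborn agents are weak or absent. We ask when the expected state of every agent has the sign of its community. Over bounded intervals of rescaled time, we determine the exponent of the number of exceptions, which first falls and then rises. If $(\sqrt a-\sqrt b)^2\le 3c$, then at one explicit time the signs attain the error exponent of the best estimator of the communities. In this case a window without exceptions opens if $(\sqrt a-\sqrt b)^2+c>1$, and never opens if this sum is below one. In contrast, without stubborn agents and for every ratio $a/b$, there are parameters at which the communities can be recovered exactly but no window ever opens. The bounded-time results also hold for the realized states if the averaging weight is $o(1/\log n)$.

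## I. Introduction

Before a group reaches agreement, its opinions may divide along community lines. Xing and Johansson [1] prove such a statement for the gossip model on a weighted complete graph. Under suitable conditions, there is a time window in which the expected state of *every* agent has the sign of its community. They motivate their graph as the expectation of a stochastic block model (SBM).

A sample from an SBM with logarithmic degrees can contain agents whose neighbors mostly belong to the other community. Averaging then corrects agents who start on the wrong side, and it misleads agents with atypical neighborhoods. A window exists only if the first effect finishes before the second begins. This paper studies when that happens.

### A. Related Work

The paper [2] extends the analysis of [1] to the realized states of most agents, and [3] obtains almost exact recovery of an SBM from gossip states. For graphs with a sparse cut, Becchetti et al. [4] find a window in which all but $o(n)$ expected states have signs given by the communities. Synchronous averaging is studied in [5], and gossip algorithms with small step sizes in [6]. These works do not give the threshold for a sign window covering all agents of an SBM.

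The limits of arbitrary estimators are known. In our normalization, exact recovery from the graph alone has threshold $(\sqrt a-\sqrt b)^2=1$ [7], [8], which the Fiedler vector attains [9]. With Gaussian node attributes the threshold becomes $(\sqrt a-\sqrt b)^2+c=1$, and it is attained by algorithms designed for the purpose [10], [11].

Two results on graph learning are closest to ours. Wang and Wang [12] reach the threshold in a semi-supervised setting by one graph convolution, normalized by the average degree and given a tuned self-loop. Duranthon and Zdeborová [13] use statistical physics to find a finite optimal diffusion time when a constant fraction of nodes is misclassified. In the gossip model, the relative weight of an agent's own opinion is set by its degree and cannot be tuned separately. This dependence decides whether the dynamics is optimal.

Our proofs use the leave-one-out idea from the eigenvector analyses in [9], [14].

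### B. Contribution

All results concern two equal communities, logarithmic degrees, Gaussian initial opinions, and stubborn influence $o(\log n)$ per agent.

We first count the agents whose expected state has the wrong sign, at every bounded rescaled time (Theorem 1). This gives the endpoints of the window on that time scale. If $(\sqrt a-\sqrt b)^2\le 3c$, the window opens exactly at the information-theoretic threshold (Theorem 2). Averaging can therefore place every agent on the correct side even when neither the graph nor the initial opinions alone determine the communities.

For small $c$ this optimality fails. Without stubborn agents and under a minimum-degree condition, we follow the process for all time (Theorem 3). This yields parameters at which recovery is possible but no window opens (Corollary 1). Finally, Theorem 4 transfers the bounded-time results to realized states when the averaging weight is $o(1/\log n)$.

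### C. Outline

Section II formulates the problem. The results are stated in Section III and proved in Section IV. Section V evaluates them in an example.

**Notation.** The Euclidean and spectral norms are written $\|\cdot\|$, and the maximum norm and its operator norm $\|\cdot\|_\infty$. The all-one vector is $\mathbf 1$, and $z_{-i}$ is the vector $z$ without entry $i$. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$. Constants $C$ do not depend on $n$ and may change between lines. For $p>0$ and $u\ge0$, let $H_p(u):=u\log(u/p)-u+p$.

## II. Problem Formulation

The weighted graph $\mathcal G$ has regular agents $1,\dots,n$, with $n$ even, and possibly some stubborn agents, whose states are fixed. Let $\alpha$ be the total edge weight. At each step $k$, an edge is selected independently, with probability equal to its weight divided by $\alpha$. Each regular endpoint $i$ of the selected edge $\{i,j\}$ updates by
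$$X_i(k+1)=(1-\mu)X_i(k)+\mu X_j(k).$$
The averaging weight $\mu\in(0,1/2]$ may depend on $n$. The model of [1] has $\mu=1/2$.

**Assumption 1.** The constants $a>b>0$ and $c>0$ are fixed.

(i) The label vector $\sigma\in\{-1,1\}^n$ is uniform subject to $\mathbf 1^T\sigma=0$. Given $\sigma$, regular agents $i$ and $j$ are joined independently by an edge of weight one, with probability $l_s=2a(\log n)/n$ if $\sigma_i=\sigma_j$, and $l_d=2b(\log n)/n$ otherwise.

(ii) The stubborn states and their edge weights are deterministic, and these states are bounded by a constant. Stubborn agents are joined only to regular ones. Each regular agent has the same total weight $l^{(s)}=o(\log n)$ to them, possibly zero.

(iii) $X_i(0)=\sigma_i+W_i/\sqrt{2c\log n}$, where the $W_i$ are independent standard Gaussian variables, independent of $(\sigma,\mathcal G)$.

**Remark 1.** Replacing the random edges in (i) by their expectations gives the graph of [1]. Under (iii), an initial opinion has the wrong sign with probability $n^{-c+o(1)}$, and w.h.p. all initial opinions are bounded by a constant.

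Let $x(k):=\mathbb E\{X(k)\mid\mathcal G,X(0)\}$ be the expected states of the regular agents, the expectation being over the edge selections. Call agent $i$ *misaligned* at step $k$ if $\sigma_ix_i(k)\le0$, and let $N(k)$ be the number of misaligned agents. Define the rescaled time by
$$t_k:=k\tau,\qquad \tau:=\frac{\mu\log n}{\alpha}=\frac{(2+o(1))\mu}{(a+b)n}\quad\text{w.h.p.}$$
For $\mu=1/2$, time $t$ corresponds to about $(a+b)nt$ steps.

**Problem.** Given $a$, $b$, and $c$, determine the size of $N(k)$, and decide whether and when $N(k)=0$.

## III. Main Results

Suppose agent $i$ has $u_i\log n$ neighbors in its own community and $v_i\log n$ in the other. Its *type* is $\omega_i:=(u_i,v_i,y_i)$, where $y_i:=\sigma_iX_i(0)$. For a type $\omega=(u,v,y)\in\Omega:=[0,\infty)^2\times\mathbb R$, write $d:=u+v$ and $\delta:=u-v$. Define
$$\Gamma(\omega):=H_a(u)+H_b(v)+c(y-1)^2,$$
$$g_t(d):=\int_0^te^{(d-2b)s}\,ds,\qquad F_t(\omega):=y+\delta\,g_t(d),$$
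$$I(t):=\min\{\Gamma(\omega):\omega\in\Omega,\ F_t(\omega)\le0\}.$$
The function $\Gamma$ measures how rare a type is, and the sign of $F_t$ will decide whether that type is misaligned. We also set
$$\rho:=\sqrt{ab},\qquad\beta:=\tfrac12\log(a/b),\qquad I_g:=(\sqrt a-\sqrt b)^2,\qquad I^*:=I_g+c.$$

The first result counts the misaligned agents.

**Theorem 1.** Suppose that Assumption 1 holds.

(i) Fix $T,\varepsilon>0$. W.h.p., simultaneously for all $k$ with $t_k\le T$,
$$N(k)\le n^{1-I(t_k)+\varepsilon},$$
and $N(k)\ge n^{1-I(t_k)-\varepsilon}$ whenever $I(t_k)\le1-\varepsilon$.

(ii) The function $I$ is continuous, $I(0)=c$, and $I(t)\to I_g$ as $t\to\infty$. There is $\hat t\in(0,\infty)$ such that $I$ increases strictly on $[0,\hat t\,]$ and decreases strictly on $[\hat t,\infty)$.

**Remark 2.** On bounded time intervals, the sign window is thus the interval $\{t:I(t)>1\}$. It is nonempty, bounded, and separated from zero when $\max\{c,I_g\}<1<I(\hat t)$. The expected graph behaves differently. There all agents have $(u,v)\approx(a,b)$, and the corresponding exponent is $ce^{2(a-b)t}$, which eventually exceeds one for all parameters.

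The next theorem compares the dynamics with arbitrary estimators. Let
$$t^*:=\frac{1}{2(\rho-b)}\log\Big(1+\frac{(\rho-b)\beta}{c}\Big),$$
which is the unique solution of $g_t(2\rho)=\beta/(2c)$.

**Theorem 2.** Suppose that Assumption 1 holds.

(i) If $I^*<1$ and $\varepsilon>0$, then w.h.p. $N(k)\ge n^{1-I^*-\varepsilon}$ for all $k\in\mathbb N$. Any estimator of $\sigma$ from $(\mathcal G,X(0))$ also makes at least this many errors w.h.p.

(ii) If $I_g\le3c$, then $\hat t=t^*$ and $I(t^*)=I^*$. Consequently, at step $k^*:=\lfloor t^*/\tau\rfloor$, w.h.p.
$$N(k^*)=0\ \text{ if }I^*>1,\qquad N(k^*)=n^{1-I^*+o(1)}\ \text{ if }I^*<1.$$

(iii) For every $a>b>0$ there is $c_0>0$ such that $I(\hat t)<I^*$ whenever $c<c_0$.

**Remark 3.** The benchmark $I^*$ is known [10]–[12]. We prove (i) because we need it simultaneously for all steps. The likelihood ratio test for the label of one agent errs on the half-space $y+\delta\beta/(2c)\le0$, whereas the dynamics errs on the curved region $y+\delta g_t(d)\le0$. At time $t^*$ the two boundaries are tangent at $(\rho,\rho,0)$, the most likely type on which the test errs. Part (ii) says that the curvature creates no more likely error. In (iii), agents of low degree are still too close to their noisy initial opinions at time $t^*$.

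We now turn to unbounded times. The condition $H_{a+b}(2b)>1$ below keeps all degrees above the Laplacian eigenvalue associated with the communities. It also appears in [9], and it holds whenever $I_g\ge1$.

**Theorem 3.** Suppose that Assumption 1 holds, there are no stubborn agents, and $H_{a+b}(2b)>1$. Fix $\varepsilon\in(0,1/3)$. Then w.h.p. $N(k)=n/2$ for all $k$ with $t_k\ge(1+\varepsilon)(\log n)/(4b)$. Moreover:

(i) If $I_g<1$, there is a constant $T$ such that w.h.p. $N(k)\ge1$ for all $k$ with $t_k\ge T$.

(ii) If $I_g>1$, let $\underline t:=\inf\{t:I(t)>1\}$. Then w.h.p. $N(k)=0$ for all $k$ with
$$\underline t+\varepsilon\le t_k\le(1-\varepsilon)\frac{\log n}{4b}.$$

**Corollary 1.** Suppose that Assumption 1 holds and there are no stubborn agents. For every prescribed ratio $a/b>1$, there are parameters $a,b,c$ with $I^*>1$ such that w.h.p. $N(k)\ge1$ for all $k\in\mathbb N$.

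The last result concerns a single run of the process.

**Theorem 4.** Suppose that Assumption 1 holds and $\mu=o(1/\log n)$. Then Theorems 1(i) and 2(ii) remain true with $N(k)$ replaced by $|\{i:\sigma_iX_i(k)\le0\}|$.

**Remark 4.** Some restriction on $\mu$ is needed. For $\mu=1/2$, two agents of different communities who have just met hold the same state, so they cannot both have the correct sign.

**Remark 5.** The equality $I(t^*)=I^*$ is an exact criterion for the optimal exponent. We do not claim that the constant $3$ is best possible, or that the criterion changes at a single value of $c$. If the hypotheses of Theorem 3 fail and $I^*\ge1$, we do not exclude a further window at diverging times.

## IV. Proofs

We condition on $\sigma$, except in the proof of Theorem 2(i). Random estimates hold w.h.p., uniformly over agents and over the stated times.

### A. Preliminaries

The function $\Gamma$ is continuous and strictly convex, has compact sublevel sets, and vanishes at $(a,b,1)$. Since $a=\rho e^\beta$ and $b=\rho e^{-\beta}$,
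$$H_a(u)+H_b(v)=I_g-\beta\delta+H_\rho(u)+H_\rho(v),\tag{1}$$
$$\Gamma(\omega)=I^*-(\beta\delta+2cy)+H_\rho(u)+H_\rho(v)+cy^2.\tag{2}$$
The point $\omega^*:=(\rho,\rho,0)$ has $\Gamma(\omega^*)=I^*$ and $F_t(\omega^*)=0$ for all $t$. Hence $I(t)\le I^*$.

For fixed $d$, the minimum of (1) is $H_{a+b}(d)$, attained at $(u,v)=d(a,b)/(a+b)$. Using $a+b=2\rho\cosh\beta$, we get
$$H_{a+b}(2\rho D)=I_g+2\rho\,[H_1(D)-D\log\cosh\beta].$$
At $D=e^{-\beta}$ we have $H_1(D)/D=e^\beta-1-\beta>\beta^2/2\ge\log\cosh\beta$. At $D=(1+e^{-\beta})/2$ we have
$$D\log\cosh\beta\ge D\Big(1-\frac1{\cosh\beta}\Big)=\frac{D(1-e^{-\beta})^2}{1+e^{-2\beta}}\ge2(1-D)^2>H_1(D).$$
Therefore
$$H_{a+b}(\rho+b)<I_g<H_{a+b}(2b).\tag{3}$$

**Lemma 1.** Let $\varepsilon>0$ and $U\subset\Omega$, and put $\gamma:=\inf_U\Gamma$. If $U$ is closed, then w.h.p. at most $n^{1-\gamma+\varepsilon}$ agents have type in $U$. If $U$ is relatively open and $\gamma<1$, then w.h.p. each community has at least $n^{1-\gamma-\varepsilon}$ such agents.

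*Proof.* A binomial variable $B$ with mean $(p+o(1))\log n$ and vanishing success probability satisfies $\log\mathbb E\{e^{\theta B}\}/\log n\to p(e^\theta-1)$ for all $\theta$. The coordinates of $\omega_i$ are independent. By the Gärtner–Ellis theorem [15], $\omega_i$ satisfies the large deviation principle with speed $\log n$ and rate $\Gamma$. Markov's inequality gives the first claim.

For the second, assume $\varepsilon<1-\gamma$ and fix a set $S$ of $\lceil n^{1-\varepsilon/3}\rceil$ agents in one community. By a union bound, w.h.p. no agent has more than $\lceil6/\varepsilon\rceil$ neighbors in $S$. Ignoring the edges inside $S$ thus changes the types by $o(1)$. The modified types of the agents in $S$ are independent and obey the same large deviation principle.

Choose a small ball with closure in $U$ on which $\Gamma<\gamma+\varepsilon/3$. The expected number of modified types in this ball is at least $n^{1-\gamma-5\varepsilon/6}$ for large $n$. Chebyshev's inequality completes the proof. ∎

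In particular, w.h.p. all types lie in the compact set $\mathcal B:=\{\Gamma\le2+I^*\}$. Thus the set $\mathcal N_i$ of regular neighbors of $i$ has size at most $C\log n$, and all states are bounded by $C$.

**Lemma 2.** For each $i$, let $w^{(i)}\in[0,1]^{n-1}$ be determined by $\sigma$, $X(0)$, and the graph with $i$ deleted. If $\max_i\sum_jw_j^{(i)}=o(n)$ w.h.p., then $\max_i\sum_{j\in\mathcal N_i}w^{(i)}_j=o(\log n)$ w.h.p.

*Proof.* Condition on a value of $w^{(i)}$ whose sum is $o(n)$. For fixed $\theta>0$,
$$\mathbb E\exp\Big(\theta\sum_{j\in\mathcal N_i}w_j^{(i)}\Big)\le\exp\Big(l_s(e^\theta-1)\sum_jw_j^{(i)}\Big)=n^{o(1)}.$$
Taking $\theta=2/\eta$, the sum over $\mathcal N_i$ exceeds $\eta\log n$ with probability at most $n^{-2+o(1)}$. Now take a union bound over $i$. ∎

Let $L$ be the Laplacian of the graph on regular agents, divided by $\log n$. Put $\nu:=l^{(s)}/\log n=o(1)$. Then
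$$x(k+1)=(\mathrm{Id}-\tau L)x(k)+\tau\nu(\bar z-x(k)),\tag{4}$$
where $\bar z_i$ is a weighted average of stubborn states. The matrices $\mathrm{Id}-\tau L$ and $e^{-\tau L}$ are stochastic, and they differ by $O(\tau^2)$ in $\|\cdot\|_\infty$. With $\phi(t):=e^{-tL}X(0)$, telescoping gives
$$\|x(k)-\phi(t_k)\|_\infty\le C(\nu+\tau)t_k.\tag{5}$$
Also $(L\sigma)_i=2v_i\sigma_i$ and $\mathbb E\{(v_i-b)^2\}\le b/\log n$. By Markov's inequality,
$$\|L\sigma-2b\sigma\|=o(\sqrt n),\qquad\|X(0)-\sigma\|=o(\sqrt n).\tag{6}$$

Let $L^{(i)}$ be the Laplacian after deleting agent $i$, again divided by $\log n$, and let $\phi^{(i)}(t):=e^{-tL^{(i)}}X_{-i}(0)$. Variation of constants gives
$$\phi_{-i}(t)-\phi^{(i)}(t)=\int_0^te^{-(t-s)L^{(i)}}r^{(i)}(s)\,ds,\tag{7}$$
where $r_j^{(i)}:=(\phi_i-\phi_j)/\log n$ for $j\in\mathcal N_i$, and $r_j^{(i)}:=0$ otherwise.

**Lemma 3.** For fixed $T$ and all $k$ with $t_k\le T$,
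$$\sigma_ix_i(k)=e^{-d_it_k}F_{t_k}(\omega_i)+o(1).$$

*Proof.* Since $e^{-tL}$ is a Euclidean contraction, (6) implies $\|\phi(t)-e^{-2bt}\sigma\|=o(\sqrt n)$ for $t\le T$. Since $\|r^{(i)}\|\le C/\sqrt{\log n}$, the difference (7) has norm $o(1)$. Lemma 2 therefore applies to
$$w_j^{(i)}:=\frac1T\int_0^T\min\{1,|\phi_j^{(i)}(t)-e^{-2bt}\sigma_j|\}\,dt.$$
All entries of $\phi^{(i)}$ are bounded, so a second use of (7) yields
$$\int_0^T\frac1{\log n}\sum_{j\in\mathcal N_i}|\phi_j(t)-e^{-2bt}\sigma_j|\,dt=o(1).$$
Now $\dot\phi_i=-d_i\phi_i+\sum_{j\in\mathcal N_i}\phi_j/\log n$ and $\sum_{j\in\mathcal N_i}\sigma_i\sigma_j=\delta_i\log n$. Hence
$$\sigma_i\phi_i(t)=e^{-d_it}y_i+\delta_i\int_0^te^{-d_i(t-s)}e^{-2bs}\,ds+o(1).$$
Together with (5), this is the claim. ∎

### B. Proof of Theorem 1

(i) Fix $t_0\in[0,T]$ and a small $\eta>0$. Choose a neighborhood of $t_0$ in which $|F_t-F_{t_0}|\le\eta/2$ on $\mathcal B$. For $t_k$ in this neighborhood, Lemma 3 gives
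$$\{i:F_{t_0}(\omega_i)<-\eta\}\subset\{i:\sigma_ix_i(k)\le0\}\subset\{i:F_{t_0}(\omega_i)\le\eta\}.$$
Every minimizer of $\Gamma$ over $\{F_t\le0\}$ or $\{F_t\le\eta\}$ lies in $\mathcal B$, because these sets contain $\omega^*$. Lowering its $y$-coordinate by $2\eta$ lowers each $F_t$ by $2\eta$ and changes $\Gamma$ by $O(\eta)$.

It follows that the infima of $\Gamma$ over $\{F_{t_0}<-\eta\}$ and $\{F_{t_0}\le\eta\}$ are $I(t_0)+O(\eta)$. So is $I(t)$ for $t$ in the neighborhood, which proves that $I$ is continuous. Take $\eta$ small compared with $\varepsilon$, apply Lemma 1, and cover $[0,T]$ by finitely many such neighborhoods.

(ii) If $I(t)=I^*$, then $\omega^*$ is a minimizer. The gradients
$$\nabla\Gamma(\omega^*)=-(\beta,-\beta,2c),\qquad\nabla F_t(\omega^*)=(g_t(2\rho),-g_t(2\rho),1)$$
must then be parallel. Thus
$$I(t)<I^*\quad\text{for all }t\ne t^*.\tag{8}$$

A point with $F_t(\omega)<0$ has $\Gamma(\omega)>I(t)$, since it can be moved toward $(a,b,1)$. Hence a minimizer $\omega$ at time $t$ satisfies $y=-\delta g_t(d)$. There are three cases.

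- If $\delta>0$, then $F_s(\omega)<0$, and so $I(s)<I(t)$, for all $s<t$.
- If $\delta<0$, the same holds for all $s>t$.
- If $\delta=0$, then $y=0$. By (2) and (8), $t$ is the unique maximizer of $I$.

In all cases,
$$I(t)>\min\{I(s),I(s')\}\quad\text{for }s<t<s'.\tag{9}$$

At $t=0$ the unique minimizer is $(a,b,0)$, so $I(0)=c$. Minimizers converge to it as $t\downarrow0$. For small $t>0$ they thus have $\delta>0$ and $y<0$, which gives $I(t)>c$.

Since $\rho>b$, the point $(\rho-\eta,\rho+\eta,1)$ is feasible for large $t$. Hence $\limsup_{t\to\infty}I(t)\le I_g$. Consider a limit point of minimizers as $t\to\infty$. Because $\delta g_t(d)=-y$ stays bounded, the limit has $d\le2b$ or $\delta=0$. The first option is excluded by (3). In the second, (1) forces $y=1$.

For large $t$, minimizers therefore have $y>0$ and $\delta<0$, and (1) gives $I(t)>I_g$. So $I(t)\to I_g$, and $I$ attains its maximum at some $\hat t\in(0,\infty)$. Strict monotonicity on either side follows from (9). ∎

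### C. Proof of Theorem 2

(i) Assume $\varepsilon<1-I^*$. Let $\mathbb Q$ be the law of the model with independent uniform labels. Our law $\mathbb P$ is $\mathbb Q$ conditioned on $\mathbf 1^T\sigma=0$, so $\mathbb P\le(n+1)\mathbb Q$. The posterior $\pi$ of the labels under $\mathbb Q$ satisfies
$$\log\pi(\sigma')=\text{const}+\beta_n\sum_{\{i,j\}}\sigma_i'\sigma_j'+2c\log n\sum_i\sigma_i'X_i(0)-\theta_n(\mathbf 1^T\sigma')^2.$$
The first sum runs over edges between regular agents, and
$$\beta_n=\frac12\log\frac{l_s(1-l_d)}{l_d(1-l_s)}\to\beta,\qquad\theta_n=\frac14\log\frac{1-l_d}{1-l_s}=O\Big(\frac{\log n}n\Big).$$

For small $\eta>0$, the open set $\{\beta\delta+2cy<-\eta\}$ contains points close to $\omega^*$. By Lemma 1 and the degree bound, w.h.p. there are $m:=\lceil n^{1-I^*-\varepsilon/2}\rceil$ pairwise nonadjacent agents with types in this set. Flipping the labels of any $j\ge1$ of them increases $\log\pi$ by at least
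$$j(2\eta-o(1))\log n-4\theta_nj^2,$$
which is positive because $j\le m=o(n)$. Hence $\pi(\sigma)\le2^{-m}$ w.h.p.

Let $\mathcal K$ be any set of at most $2^{m/2}$ labelings determined by $(\mathcal G,X(0))$. Then
$$\mathbb P\{\sigma\in\mathcal K\}\le o(1)+(n+1)\,\mathbb Q\{\sigma\in\mathcal K,\ \pi(\sigma)\le2^{-m}\}\le o(1)+(n+1)2^{-m/2}\to0.$$

By (4), w.h.p. each $x_i(k)$ is a linear combination of at most $n+1$ exponentials in $k$ with positive bases. Such a function vanishes identically or has at most $n$ real zeros. The whole trajectory therefore shows at most $2n^2+1$ sign patterns. Regard them as labelings by replacing zeros with $-1$.

Let $\mathcal K$ consist of all labelings within Hamming distance $n^{1-I^*-\varepsilon}$ of one of these patterns. Its size is at most $2^{m/2}$ for large $n$, which proves the bound on $N(k)$. For an estimator, use the Hamming ball around its output.

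(ii) By (8), it suffices to show $\Gamma(\omega)\ge I^*$ whenever $F_{t^*}(\omega)=0$. If $d=0$, then $\delta=y=0$ and this follows from (2). Otherwise write
$$d=2\rho D,\qquad\delta=2\rho w,\qquad R=R(D):=\frac{g_{t^*}(2\rho D)}{g_{t^*}(2\rho)},\qquad Y:=\frac{\rho\beta^2}c.$$
The constraint becomes $y=-\rho\beta wR/c$. The inequality $(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)\ge\theta^2$, with $\theta=w/D$, gives
$$H_\rho(u)+H_\rho(v)\ge2\rho H_1(D)+\rho w^2/D.$$
Substituting in (2),
$$\frac{\Gamma(\omega)-I^*}{2\rho}\ge H_1(D)+\beta(R-1)w+\frac12\Big(\frac1D+YR^2\Big)w^2.$$
This quadratic in $w$ is nonnegative provided that
$$\beta^2(R-1)^2\le2H_1(D)\Big(\frac1D+YR^2\Big).\tag{10}$$

We need two bounds to verify (10). Since $I_g=4\rho\sinh^2(\beta/2)\le3c$,
$$Y\le\frac{3\beta^2}{4\sinh^2(\beta/2)}\le3.\tag{11}$$
Next, $g_s(2\rho)\ge s$ implies
$$\partial_dg_t(2\rho)=\int_0^tse^{2(\rho-b)s}\,ds\le\int_0^tg_s(2\rho)\,\partial_sg_s(2\rho)\,ds=\tfrac12g_t(2\rho)^2.$$
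Hence $R'(1)\le\rho\, g_{t^*}(2\rho)=\gamma$, where $\gamma:=Y/(2\beta)$.

The function $R$ is increasing and log-convex, with $R(1)=1$. The function $1/R$ is convex, because $z\mapsto z/(e^z-1)$ is convex. At $D=1$, (10) is trivial.

*Case $D<1$.* Put $p:=\gamma(1-D)$. Log-convexity gives $e^{-p}\le R<1$. We use $\tanh(p/2)\le p/2$ and then the Cauchy–Schwarz inequality:
$$(1-R)^2\le(1-e^{-p})^2\le\frac{p^2}4(1+e^{-p})^2\le\frac{p^2}4\Big(1+\frac1Y\Big)(1+YR^2).$$
Since $\beta p=Y(1-D)/2$, it follows that
$$\beta^2(1-R)^2\le\frac{Y(Y+1)}{16}(1-D)^2(1+YR^2).$$
This implies (10), because $Y(Y+1)\le12$, $(1-D)^2\le2H_1(D)$, and $1\le1/D$.

*Case $D>1$.* Convexity of $1/R$ gives $0\le1-1/R\le\min\{1,\gamma(D-1)\}$. After dividing (10) by $R^2$, it suffices to prove
$$\beta^2\min\{1,\gamma(D-1)\}^2\le2YH_1(D).$$
On $(1,\infty)$, $H_1(D)$ increases and $H_1(D)/(D-1)^2$ decreases. So only $D=1+1/\gamma$ needs to be checked. Concavity of the logarithm gives $H_1(D)\ge\frac12(D-1)\log D$, and hence
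$$2YH_1(1+1/\gamma)\ge2\beta\log(1+1/\gamma).$$
It remains to show $1/\gamma\ge e^q-1$, where $q:=\beta/2$. By (11) and the identity $2\sinh q=(e^q-1)(1+e^{-q})$,
$$\frac1\gamma\ge\frac{4\sinh^2q}{3q}=\frac23(e^q-1)\frac{\sinh q}q(1+e^{-q})\ge\frac23(e^q-1)\Big(1+\frac{q^2}6+e^{-q}\Big).$$
The last bracket is at least $3/2$, since $q^2/6\ge(2q-1)/6$ and $e^{-q}\ge(2-q)/3$. This proves (10). The statements about $N(k^*)$ now follow from Theorem 1.

(iii) By (3), we can fix $d\in(2b,\rho+b)$ with $H_{a+b}(d)<I_g$. Take $(u,v)=d(a,b)/(a+b)$ and $y=-\delta g_{t^*}(d)$. As $c\to0$, the definition of $t^*$ gives
$$g_{t^*}(d)=O(c^{-\theta}),\qquad\theta:=\frac{d-2b}{2(\rho-b)}<\frac12.$$
Thus $c(y-1)^2\to0$ and $\Gamma(\omega)\to H_{a+b}(d)<I_g$. So $I(t^*)<I^*$ for small $c$, and (8) covers all other times. ∎

### D. Proofs of Theorem 3 and Corollary 1

Let $\lambda$ be the second smallest eigenvalue of $L$. Put
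$$\bar x:=\mathbf 1^TX(0)/n,\qquad\psi(t):=e^{\lambda t}(\phi(t)-\bar x\mathbf 1),\qquad T_n:=\frac{\log n}{3b}.$$
The variable $\bar x$ is centered Gaussian with variance $1/(2cn\log n)$, so $|\bar x|=n^{-1/2+o(1)}$ w.h.p. We first extend Lemma 3 to $[0,T_n]$.

*Step 1: Spectral gap.* By Lemma 1 and the hypothesis, there is $\kappa>0$ such that w.h.p. $d_i\ge2b+3\kappa$ for all $i$. A graph with independent edges of probability $O((\log n)/n)$ has an adjacency matrix $A$ satisfying $\|A-\mathbb EA\|=O(\sqrt{\log n})$ w.h.p. [16, Theorem 5.2]. Here
$$\frac{\mathbb EA}{\log n}=\frac{(a+b)\mathbf 1\mathbf 1^T+(a-b)\sigma\sigma^T-2a\,\mathrm{Id}}n.$$
Thus $z^TLz\ge(2b+2\kappa)\|z\|^2$ for $z\perp\mathbf 1,\sigma$. All eigenvalues of $L$ beyond the second are therefore at least $2b+2\kappa$. By (6), $\lambda=2b+o(1)$, and its unit eigenvector $\xi$ can be signed so that $\|\xi-\sigma/\sqrt n\|=o(1)$.

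Deleting an agent passes to a principal submatrix of $A$ and changes each degree by at most one. The same conclusions thus hold for every $L^{(i)}$, with second eigenpair $(\lambda^{(i)},\xi^{(i)})$. Since $|\mathcal N_i|=o(n)$, the restrictions of $\xi$ and $\xi^{(i)}$ to $\mathcal N_i$ have norm $o(1)$.

*Step 2: Comparison of eigenvalues.* Extending $\xi^{(i)}$ by zero gives a test vector for $L$, so
$$\lambda\le\lambda^{(i)}+\frac1{\log n}\sum_{j\in\mathcal N_i}(\xi_j^{(i)})^2=\lambda^{(i)}+o(1/\log n).$$
Conversely, $(d_i-\lambda)\xi_i=\sum_{j\in\mathcal N_i}\xi_j/\log n$ implies $\xi_i^2=o(1/\log n)$. Let $\Pi$ be the projection orthogonal to the constants in $\mathbb R^{n-1}$. Then $\|\Pi\xi_{-i}\|^2=1-o(1/\log n)$ and $\xi_{-i}^TL^{(i)}\xi_{-i}\le\lambda$. Using $\Pi\xi_{-i}$ as a test vector for $L^{(i)}$, we conclude that
$$\lambda^{(i)}=\lambda+o(1/\log n).\tag{12}$$

*Step 3: The process without agent $i$.* Let $\psi^{(i)}(t):=e^{\lambda^{(i)}t}\Pi\phi^{(i)}(t)$. Its component along $\xi^{(i)}$ is constant in time and lies within $o(\sqrt n)$ of $\sigma_{-i}$. The remaining component $\zeta(t)$ tends to zero and satisfies $\|\dot\zeta(t)\|\le e^{-\kappa t}o(\sqrt n)$.

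Since $\sup_t|\zeta_j(t)|\le\int_0^\infty|\dot\zeta_j(t)|\,dt$, the vector with entries
$$w_j^{(i)}:=\min\Big\{1,\ \sup_{t\ge0}|\psi_j^{(i)}(t)-\sigma_j|\Big\}$$
has norm $o(\sqrt n)$. Lemma 2 gives
$$\sum_{j\in\mathcal N_i}w_j^{(i)}=o(\log n).\tag{13}$$

*Step 4: Restoring agent $i$.* Let $M:=1+\sup_{t\le T_n}\|\psi(t)\|_\infty$. For $s\le T_n$, the vector $e^{\lambda s}r^{(i)}(s)$ has norm at most $CM/\sqrt{\log n}$. For $t\le T_n$, put
$$\Delta(t):=e^{\lambda t}\,\Pi\big(\phi_{-i}(t)-\phi^{(i)}(t)\big).$$
By (7) and (12), the coefficient of $\Delta(t)$ along $\xi^{(i)}$ is $O(T_nM/\sqrt{\log n})=O(M\sqrt{\log n})$. By the spectral gap, the orthogonal part has norm $O(M/\sqrt{\log n})$. The restriction of $\Delta(t)$ to $\mathcal N_i$ therefore has norm $o(M\sqrt{\log n})$, and
$$\sum_{j\in\mathcal N_i}|\Delta_j(t)|=o(M\log n).\tag{14}$$

Because $\mathbf 1^T\psi=0$, for $j\ne i$ we have
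$$\psi_j=e^{(\lambda-\lambda^{(i)})t}\psi_j^{(i)}+\Delta_j-\frac{\psi_i}{n-1}.$$
It follows that
$$|\psi_j-\sigma_j|\le2Mw_j^{(i)}+|\Delta_j|+o(M).$$
Here we use (12) if $w_j^{(i)}<1$, and the definition of $M$ otherwise. Summing over $\mathcal N_i$ with (13) and (14), we obtain
$$\sigma_i\dot\psi_i=-(d_i-\lambda)\sigma_i\psi_i+\delta_i+o(M),\qquad\sigma_i\psi_i(0)=y_i+o(1).$$
Since $d_i-\lambda\ge\kappa$, this gives $M\le C+o(M)$, so $M=O(1)$. We may now replace $\lambda$ by $2b$ in this equation and solve it.

In (5) we have $\nu=0$, and $e^{\lambda T_n}\tau T_n\le n^{-1/3+o(1)}$. Hence, for $t=t_k\le T_n$,
$$e^{\lambda t}\sigma_ix_i(k)=\sigma_i\bar xe^{\lambda t}+e^{-(d_i-2b)t}y_i+\delta_i\frac{1-e^{-(d_i-2b)t}}{d_i-2b}+o(1).\tag{15}$$

*Step 5: Signs.* At the first step with $t_k\ge(1+\varepsilon)(\log n)/(4b)$, the first term of (15) diverges and the others are bounded. All $x_i(k)$ then have the sign of $\bar x$. This persists, because $\mathrm{Id}-\tau L$ is stochastic, and gives $N(k)=n/2$.

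Suppose $I_g<1$. By Lemma 1, for some $\eta>0$ both communities contain an agent with $\delta_i<-\eta$. Choose such an agent with $\sigma_i\bar x<0$. For a large constant $T$, (15) is negative throughout $[T,T_n]$. Together with the preceding paragraph, this proves (i).

Suppose $I_g>1$. By (1) and Lemma 1, for some $\eta>0$ all agents have $\delta_i>\eta$. For a large constant $T$, (15) is positive on $[T,(1-\varepsilon)(\log n)/(4b)]$, where its first term is $o(1)$. Theorem 1 covers $[\underline t+\varepsilon,T]$. This proves (ii). ∎

To prove Corollary 1, fix $a$ and $b$ with the prescribed ratio. By Theorem 2(iii) and (3), a sufficiently small $c$ gives
$$I_g<I(\hat t)<I^*<H_{a+b}(2b).$$
Multiplying $(a,b,c)$ by $\theta>0$ multiplies all four numbers by $\theta$, as the substitution $(u,v,y,t)\mapsto(\theta u,\theta v,y,t/\theta)$ shows. Choose $\theta$ so that the new parameters satisfy $I(\hat t)<1<I^*$. Theorem 1 excludes a window at bounded times, and Theorem 3(i) excludes one afterwards. ∎

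### E. Proof of Theorem 4

Condition on $(\mathcal G,X(0))$, and let $\bar Q:=(1-\tau\nu)\mathrm{Id}-\tau L$. This matrix is nonnegative, with row sums at most one. By (4),
$$X(k)-x(k)=\sum_{m<k}\bar Q^{k-1-m}Z(m),$$
where $Z(m)$ is $X(m+1)$ minus its conditional expectation given the past.

Fix $i$ and $k$ with $t_k\le T$, and let $p^T$ be row $i$ of $\bar Q^{k-1-m}$. If edge $\{j,j'\}$ is selected, then
$$|p^T(X(m+1)-X(m))|\le C\mu(p_j+p_{j'}),$$
where $p$ is extended by zero to stubborn agents. A given regular agent is selected with probability at most $C\tau/\mu$. So $p^TZ(m)$ is bounded by $C\mu$ and has conditional variance at most $C\mu\tau$. These variances sum to at most $C\mu T$.

Freedman's inequality [17] states that a martingale started at zero, with increments bounded by $B$ and total conditional variance at most $V$, exceeds $\eta$ in absolute value with probability at most $2\exp(-\eta^2/(2V+2B\eta))$. Hence, for fixed $\eta>0$,
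$$\mathbb P\{|X_i(k)-x_i(k)|>\eta\}\le2e^{-1/(C\mu)}.$$
There are $O(n^2/\mu)$ pairs $(i,k)$, and $\mu\log n\to0$. By a union bound, Lemma 3 holds with $X$ in place of $x$. The proof of Theorem 1(i) then applies unchanged, and Theorem 2(ii) follows as before. ∎

## V. Numerical Example

We evaluate the limiting formulas for $\mu=1/2$, $a=9/4$, and $b=c=9/16$. Here $I_g=c=9/16$, so neither the graph nor the initial opinions alone permit exact recovery. There are $n^{7/16+o(1)}$ agents who start with the wrong sign, and $n^{7/16+o(1)}$ agents who have most of their neighbors in the other community.

Since $I_g\le3c$ and $I^*=9/8$, Theorem 2(ii) applies. We have $\rho=9/8$ and $\beta=\log2$, so
$$t^*=\tfrac89\log(1+\log2)\approx0.47,\qquad k^*\sim\tfrac52\log(1+\log2)\,n\approx1.32\,n.$$
After about $2.6$ updates per agent, w.h.p. every expected state has the sign of its community. By Theorem 1, the window closes after $O(n)$ further steps, and the exponent of the number of misaligned agents then climbs back toward $7/16$.
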